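# STABLE PARALLEL LINEAR STATIONARY ITERATIONS OF OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterations $u\leftarrow u+B(f-Au)$ in which $A$ is symmetric positive definite and $B$ is any matrix that is block diagonal with respect to a domain partition. These methods communicate like Jacobi, and they include JSOR and inexact block Jacobi. We determine, up to constant factors, the least number of iterations that halves the energy norm of the error when its transient growth is bounded. The result holds for all Stieltjes and block tridiagonal matrices, provided that each subdomain has boundedly many neighbors and is at least twice as large as its interfaces. If the norm may never grow, the number has the order of the condition number of block Jacobi. If the norm may grow by a fixed factor $K>1$, it has the order of the square root of the condition number of additive Schwarz on pairs of neighboring subdomains. Our optimal $B$ is complex in general, but it is real for the Poisson model problem with subdomains at least nine points wide. There the optimal count has order $p$ on $p$ strips, whatever the mesh size, and order $\sqrt{p\log m}+\log m$ on $p$ boxes of $m\times m$ points.

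**Key words.** block Jacobi, JSOR, SOR, domain partitioning, optimal preconditioning, parallel computing.

**AMS(MOS) subject classifications.** 65F10, 65N55, 65Y05.

## 1. Introduction

The simplest parallel iterations give each processor one group of unknowns. The processor corrects its group using its own part of the residual, and then exchanges boundary values once. Scott and Xie [11] analyzed the case in which the correction is one SOR sweep, the JSOR method. They observed that its iteration count grows almost linearly with the number $p$ of processors, and that even exact solves on two blocks can be slower than sequential SOR. They concluded that no "incomplete" block Jacobi scheme can compete with optimal SOR. The PSOR method [15] recovers the SOR rate by leaving this class: it uses new values from other processors within an iteration.

Classical results support that conclusion. Among positive definite block-diagonal preconditioners, the diagonal blocks of $A$ are optimal for 2-cyclic matrices and nearly optimal in general [2, 3, 4]. Less is known without definiteness. Friedland [5] proved that a complex diagonal multiplier can assign any spectrum to a matrix with nonzero principal minors. This gives termination after $n$ steps for $n$ unknowns, with no bound on the intermediate errors. Southworth and Olivier [12] computed the spectra of several two-block preconditioners, and found that reversing the sign of one block produces square roots of eigenvalues. Optimized Schwarz methods can converge independently of the mesh [1, 6], or in two steps on two subdomains [7], but they use overlap or transmit Robin data in place of the values of the iterate.

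In this paper we optimize over all local corrections. Call a method $K$-stable if it never amplifies the energy norm of the initial error by more than $K$. Let $N_K$ be the least number of iterations in which a $K$-stable block-diagonal method halves that norm. Let $1/\kappa_1$ and $1/\kappa_2$ be the smallest eigenvalues of the additive Schwarz operators on single subdomains and on pairs of neighboring subdomains. We prove that
$$N_1\asymp\kappa_1,\qquad N_K\asymp\sqrt{\kappa_2}\quad\text{for every fixed }K>1. \tag{1.1}$$
This holds for all Stieltjes and positive definite block tridiagonal matrices when every subdomain is at least twice as large as its interfaces. The constants depend only on $K$ and the number of neighbors. For other positive definite matrices they also depend on a constant $\chi$ defined in Section 2. Complex local matrices are allowed in (1.1). Real ones suffice at the cost of a factor $\sqrt\Gamma$, where $\Gamma$ measures gaps in the two-block Jacobi spectra.

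For the five-point Poisson problem on $p$ strips with mesh size $h$, the number $\Gamma$ is bounded and (1.1) reads $N_1\asymp p/h$ and $N_K\asymp p$. Optimal SOR needs a number of iterations of order at least $1/h$. Thus the conclusion of [11] is right for stable methods whose local solvers reduce the local energy, as SOR sweeps do. It fails for general local solvers, which can beat SOR by an unbounded factor without overlap, a coarse grid, or additional messages.

The mechanism is as follows. Two neighbors see nearly opposite residuals on their interface, because the jump across the interface dominates both. If they multiply these residuals by large factors of opposite sign, they move together, much farther than a local solve would move them. With skew factors the motion is an oscillation, and the interior unknowns can be used to damp it. Acceleration by skew terms goes back at least to [9]. Our proof of decay uses modified energies, as in the theory of hypocoercivity [14].

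Section 2 defines the methods and the assumptions. Section 3 proves the lower bounds, and Section 4 constructs methods that attain them. Section 5 treats the model problem. Section 6 gives a real method whose spectral radius is known in closed form and compares it with SOR. Section 7 concludes.

## 2. The block-diagonal methods

Consider $Au=f$, where $A$ is a real symmetric positive definite $n\times n$ matrix. Partition the unknowns into $p\ge2$ groups of sizes $n_i$, with coordinate subspaces $V_i$ and blocks $A_{ij}$. Put $D=\operatorname{diag}(A_{11},\dots,A_{pp})$. Vectors may be complex. We write $|\cdot|$ for the Euclidean norm, $\|v\|_X^2=\langle v,Xv\rangle$, and $\iota=\sqrt{-1}$. Inequalities between Hermitian matrices are inequalities of quadratic forms.

A *block-diagonal method* is an iteration
$$u^{k+1}=u^k+B(f-Au^k),\qquad B=\operatorname{diag}(B_1,\dots,B_p), \tag{2.1}$$
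with iteration matrix $M=I-BA$. On processor $i$ it is one step of a consistent linear iteration for the $i$th block equation. The choice $B_i=A_{ii}^{-1}$ gives block Jacobi. One SOR sweep on each block gives JSOR, and several sweeps give the incomplete block Jacobi schemes tested in [11].

**Definition 2.1.** The method (2.1) is *$K$-stable* if $\|M^k\|_A\le K$ for all $k\ge0$. Let $N(B)$ be the least $k$ with $\|M^k\|_A\le\frac12$. Let $N_K$ and $N_K^{\mathbb R}$ be the minima of $N(B)$ over the $K$-stable methods with complex and real $B$, respectively.

**Example 2.1.** Let $p=2$. By the singular value decomposition of $A_{11}^{-1/2}A_{12}A_{22}^{-1/2}$, a block-diagonal change of basis turns $A$ into a direct sum of an identity matrix and matrices $\left[\begin{smallmatrix}1&-\mu\\-\mu&1\end{smallmatrix}\right]$ with $0<\mu<1$. Take $B=I$ on the identity part. On each other summand take $B=\operatorname{diag}(1+\iota b,1-\iota b)$ with $b=\mu/\sqrt{1-\mu^2}$. In an $A$-orthonormal eigenbasis of this summand,
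$$M=\mu\begin{bmatrix}1&-\iota\\-\iota&-1\end{bmatrix}.$$
Hence $\|M\|_A<2$ and $M^2=0$, however slow two-block Jacobi may be.

For general $p$, fix a simple graph on $\{1,\dots,p\}$ that has no isolated vertex and contains the edge $\{i,j\}$ whenever $i\ne j$ and $A_{ij}\neq0$. Let $\Delta$ be its largest degree. For an edge $e=\{i,j\}$ put $V_e=V_i\oplus V_j$. Define
$$\kappa_1=\max_{\|v\|_A=1}\|v\|_D^2,\qquad
\kappa_2=\max_{\|v\|_A=1}\ \min\Big\{\sum_e\|v_e\|_A^2:\ v=\sum_e v_e,\ v_e\in V_e\Big\}. \tag{2.2}$$
By the standard Schwarz theory [13], $1/\kappa_2$ is the smallest eigenvalue of the sum of the $A$-orthogonal projections onto the spaces $V_e$. This sum has trace at most $\Delta n$, so $\kappa_2\ge1/\Delta$.

We use two assumptions.

**(A1)** There are real positive semidefinite matrices $A^e$, vanishing outside the rows and columns of $V_e$, whose sum $\tilde A$ satisfies $\tilde A\le A\le\chi\tilde A$.

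**(A2)** There are positive integers $r_e$, with $r_e\ge\operatorname{rank}[A_{ij}\ \ \tilde A_{ij}]$ for both orderings of $e=\{i,j\}$, such that
$$n_i\ge2s_i,\qquad\text{where } s_i=\sum_{e\ni i}r_e .$$

Every $A$ satisfies (A1) for some $\chi$. Every Stieltjes matrix satisfies it with $\chi=1$, for every partition. Indeed, a positive diagonal scaling makes such a matrix diagonally dominant, so it is a sum of positive semidefinite matrices with at most two nonzero rows each. Every block tridiagonal $A$ also has $\chi=1$ for the path graph, by block Cholesky factorization. When $\chi=1$ we may take $r_e=\max(1,\operatorname{rank}A_{ij})$. Assumption (A2) is the precise meaning of "twice as large as its interfaces".

One more quantity is needed for real methods. Let $\nu_1^e\le\nu_2^e\le\cdots$ be the eigenvalues of the Rayleigh quotient $\|v\|_A^2/\|v\|_D^2$ on $V_e$. If all $r_e$ are even, put
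$$\Gamma=\max_e\ \max_{1\le l\le r_e/2}\ \nu_{2l}^e/\nu_{2l-1}^e . \tag{2.3}$$

## 3. The convergence analysis

If a $K$-stable method has $N(B)<\infty$, then $B$ is invertible and $(BA)^{-1}=\sum_{k\ge0}M^k$. Grouping the terms in runs of length $N(B)$ gives
$$\|(BA)^{-1}\|_A\le2K\,N(B). \tag{3.1}$$
Both lower bounds start from this inequality.

**Theorem 3.1 (Contractive local solvers).** *If a $K$-stable method satisfies $\|I-B_iA_{ii}\|_{A_{ii}}\le1$ for all $i$, then $N(B)\ge\kappa_1/(4K)$. Moreover,*
$$\kappa_1/4\le N_1\le N_1^{\mathbb R}\le2(\Delta+1)\kappa_1 .$$

*Proof.* We may assume $N(B)<\infty$. The classical identity
$$A-M^*AM=(BA)^*(B^{-1}+B^{-*}-A)(BA)$$
shows that $\|M\|_A\le1$ if and only if $B^{-1}+B^{-*}\ge A$. Applied to each block, it shows that the hypothesis is equivalent to $B^{-1}+B^{-*}\ge D$. Therefore
$$\tfrac12\|v\|_D^2\le\operatorname{Re}\langle v,B^{-1}v\rangle\le\|(BA)^{-1}\|_A\,\|v\|_A^2, \tag{3.2}$$
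and (3.1) gives the first claim.

For a 1-stable method, the diagonal blocks of the inequality $B^{-1}+B^{-*}\ge A$ give $B^{-1}+B^{-*}\ge D$. Hence $N_1\ge\kappa_1/4$. Finally, $A\le(\Delta+1)D$ by the Cauchy–Schwarz inequality. So $B=D^{-1}/(\Delta+1)$ has $\|M\|_A\le1-1/((\Delta+1)\kappa_1)$, which gives the upper bound. ∎

The first claim applies to any number of local SOR sweeps with $0<\omega<2$, in any ordering. The next theorem places no condition on the local solvers.

**Theorem 3.2 (Arbitrary local solvers).** *Assume (A1). Every invertible block-diagonal $B$ satisfies*
$$\|BA\|_A\,\|(BA)^{-1}\|_A\ge\sqrt{\kappa_2/\chi}. \tag{3.3}$$
*Consequently $N_K\ge\sqrt{\kappa_2/\chi}\,\big/\big(2K(K+1)\big)$.*

*Proof.* Given $v$, put $x=(BA)^{-1}v$, $w=\tilde A^{-1}Ax$, and $g_e=A^ew$. Then $g_e\in V_e$ and $\sum_eg_e=Ax$. Since $0\le A^e\le A$, we have $A^eA^{-1}A^e\le A^e$. Thus
$$\sum_e\|A^{-1}g_e\|_A^2\le\sum_e\|w\|_{A^e}^2=\langle Ax,\tilde A^{-1}Ax\rangle\le\chi\|x\|_A^2 .$$
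Because $B$ is block diagonal, $v_e=Bg_e$ lies in $V_e$. These vectors sum to $v$, and
$$\sum_e\|v_e\|_A^2\le\|BA\|_A^2\sum_e\|A^{-1}g_e\|_A^2\le\chi\,\|BA\|_A^2\,\|(BA)^{-1}\|_A^2\,\|v\|_A^2 .$$
This proves (3.3). The last claim follows from (3.1) and $\|BA\|_A\le K+1$. ∎

## 4. On the optimal local solvers

We assume (A1) and (A2), and construct a method that matches Theorem 3.2.

For each $i$ and each edge $e\ni i$, let $\mathcal H_i^e$ be a copy of $\mathbb C^{r_e}$. Put $\mathcal H_i=\bigoplus_{e\ni i}\mathcal H_i^e$ and $\mathcal H=\bigoplus_i\mathcal H_i$. The space $\mathcal H_i$ belongs to processor $i$, and "block diagonal" always refers to processors. Let $\Sigma$ exchange the two copies attached to each edge, and write $t_\pm=(t\pm\Sigma t)/2$. One may think of $t_-$ as the jump of $t$.

**Lemma 4.1 (Interface coordinates).** *There are real block-diagonal matrices $P,Y,Z,U,Q$ with the following properties. The blocks $P_i$ and $Y_i$ have $s_i$ columns, $[P\ Y\ Z]$ is square and nonsingular, $U[P\ Y\ Z]=[I\ 0\ 0]$, and $0\le Q\le I$. Moreover,*
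$$[P\ Y\ Z]^TA\,[P\ Y\ Z]=\operatorname{diag}(S,I,I),\qquad \tilde S\le S\le\chi\tilde S,\qquad \tilde S=I-Q\Sigma Q. \tag{4.1}$$
*In particular, $\|Uv\|_S\le\|v\|_A$ for all $v$.*

*Proof.* All choices in this proof are real. Let $e=\{i,j\}$. Since $A^e\ge0$, we can write $\tilde A_{ij}=(A^e_{ii})^{1/2}C(A^e_{jj})^{1/2}$, where $C$ is a contraction of the same rank as $\tilde A_{ij}$. The singular value decomposition gives $C=-C_i^TC_j$ with contractions $C_i,C_j$ of that rank, which we pad with zeros to $r_e$ rows. The matrices $T_i^e=C_i(A^e_{ii})^{1/2}$ and $T_j^e=C_j(A^e_{jj})^{1/2}$ satisfy
$$\tilde A_{ij}=-(T_i^e)^TT_j^e,\qquad (T_i^e)^TT_i^e\le A^e_{ii},\qquad \ker T_i^e=\ker\tilde A_{ji}.$$
Stack them into $T_i:V_i\to\mathcal H_i$, and put $T=\operatorname{diag}(T_i)$. Then $T_i^TT_i\le\tilde A_{ii}$, and
$$\|v\|_{\tilde A}^2=\sum_i\|v_i\|_{\tilde A_{ii}}^2-\langle Tv,\Sigma Tv\rangle. \tag{4.2}$$

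By (A2), there is a subspace $V_i^0\subset V_i$ of codimension exactly $s_i$ on which $A_{ji}$ and $\tilde A_{ji}$ vanish for all $j\ne i$. The map $T_i$ also vanishes there. Polar decomposition gives $T_i=Q_iU_i$ with $0\le Q_i\le I$. Here $U_i$ has kernel $V_i^0$, and it maps the $\tilde A_{ii}$-orthogonal complement of $V_i^0$, with the norm $\|\cdot\|_{\tilde A_{ii}}$, isometrically onto $\mathcal H_i$. In particular,
$$Q_i^2=T_i\tilde A_{ii}^{-1}T_i^T. \tag{4.3}$$

Let $P_i$ be the right inverse of $U_i$ whose range is $A_{ii}$-orthogonal to $V_i^0$. Let $[Y_i\ Z_i]$ be an $A_{ii}$-orthonormal basis of $V_i^0$; there are at least $s_i$ columns by (A2). Since $V_i^0$ is $A$-orthogonal to every other $V_j$, the first identity in (4.1) holds with $S=P^TAP$. It gives $\|t\|_S^2=\min_{Uv=t}\|v\|_A^2$. By (4.2), $\|t\|_{\tilde S}^2=\min_{Uv=t}\|v\|_{\tilde A}^2$. The inequalities in (4.1) now follow from (A1). ∎

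**Lemma 4.2 (Interface weights).** *There are block-diagonal matrices $W$ and $J$ on $\mathcal H$ with*
$$0<W\le I,\quad W\Sigma=\Sigma W,\quad J^*=J^{-1}=-J,\quad JW=WJ,\quad J\Sigma=-\Sigma J, \tag{4.4}$$
*such that, for all $t$,*
$$\text{(a) } S\le\Lambda I,\qquad\text{(b) } |t_-|^2\le\Lambda\|t\|_S^2,\qquad\text{(c) } \|t_+\|_S^2\le\Lambda\|t_+\|_W^2,\qquad\text{(d) } \delta^2W\le S .$$
*Here $\Lambda=6\chi$ and $\delta^{-2}=30\Delta^2\kappa_2$. If all $r_e$ are even, $W$ and $J$ can be chosen real, with $\delta^{-2}=540\chi^2\Gamma\Delta^2\kappa_2$.*

*Proof.* Inequality (a) follows from $\tilde S\le2I$. Put $E=I-Q^2$, so that $0\le E\le I$. Then
$$\|t\|_{\tilde S}^2=\|t\|_E^2+2|(Qt)_-|^2,\qquad |t-Qt|\le\|t\|_E .$$
Hence $|t_-|$ and $|(Qt)_-|$ differ by at most $\|t\|_E$. It follows that
$$|t_-|^2\le\tfrac32\|t\|_{\tilde S}^2,\qquad \|t_+\|_{\tilde S}^2\le3\|t_+\|_E^2 . \tag{4.5}$$
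The first of these gives (b).

Let $E_i^e$ be the principal submatrix of $E$ on $\mathcal H_i^e$. For $e=\{i,j\}$ put $G_e=E_i^e+E_j^e$, and let $G$ act as $G_e$ on both copies attached to $e$. The second inequality in (4.5), applied to vectors supported on one edge, shows that $G_e>0$. Also $G\le2I$. Since each $\mathcal H_i$ has at most $\Delta$ summands, $E\le\Delta G$.

Define $W=\min(I,\Delta G)$ by the functional calculus. Split $t=t'+t''$ according to whether the eigenvalues of $\Delta G$ are at most 1 or greater than 1. Then
$$\|t\|_E^2\le2\Delta\|t'\|_G^2+2|t''|^2=2\|t\|_W^2 .$$
With (4.5) and (4.1), this gives (c).

For (d), first let $t\in\mathcal H_i\oplus\mathcal H_j$, where $e=\{i,j\}$ is an edge. Let $a$ and $b$ be its components in $\mathcal H_i^e$ and $\mathcal H_j^e$, and let $t^o$ be the rest of $t$. Then $2|t_-|^2=|a-b|^2+|t^o|^2$. We have $\|a\|_{E_j^e}^2\le2\|b\|_{E_j^e}^2+2|a-b|^2$, and likewise with the two sides exchanged. Therefore
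$$\|t\|_G^2\le3\|t-t^o\|_E^2+4|a-b|^2+2|t^o|^2\le6\|t\|_E^2+16|t_-|^2\le30\|t\|_S^2 .$$
Now let $t$ be arbitrary. By (2.2), $Pt=\sum_ev_e$ with $v_e\in V_e$ and $\sum_e\|v_e\|_A^2\le\kappa_2\|t\|_S^2$. Then $t=\sum_eUv_e$, and at most $\Delta$ terms of this sum have a component in any given $\mathcal H_i$. Hence
$$\|t\|_G^2\le\Delta\sum_e\|Uv_e\|_G^2\le30\Delta\kappa_2\|t\|_S^2 . \tag{4.6}$$
Since $W\le\Delta G$, (d) follows. Let $J$ be multiplication by $\iota$ on one copy of each edge and by $-\iota$ on the other. Then (4.4) holds.

It remains to treat the real case. Fix $e=\{i,j\}$ and put $X_i=I-E_i^e$ and $X_j=I-E_j^e$. Let $\mu_1\ge\dots\ge\mu_{r_e}$ be the largest singular values of $\tilde A_{ii}^{-1/2}\tilde A_{ij}\tilde A_{jj}^{-1/2}$. By (4.3), the numbers $1-\mu_l^2$ are the eigenvalues of
$$I-X_i^{1/2}X_jX_i^{1/2}=E_i^e+X_i^{1/2}E_j^eX_i^{1/2}.$$
Since $|a-X_i^{1/2}a|\le\|a\|_{E_i^e}$ for every $a$, this matrix lies between $G_e/3$ and $3G_e$. The numbers $1-\mu_l$ are the analogues of $\nu_l^e$ for $\tilde A$. By (A1) and the minimax principle, they lie between $\nu_l^e/\chi$ and $\chi\nu_l^e$. So the eigenvalues $\gamma_1\le\dots\le\gamma_{r_e}$ of $G_e$ satisfy
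$$\nu_l^e/(3\chi)\le\gamma_l\le6\chi\nu_l^e,\qquad\text{and hence}\qquad\gamma_{2l}\le18\chi^2\Gamma\,\gamma_{2l-1}.$$

Raise each $\gamma_{2l-1}$ to $\gamma_{2l}$, keeping the eigenvectors. This gives a matrix $G'$ with $G\le G'\le18\chi^2\Gamma G$. Put $W=\min(I,\Delta G')$. The proof of (c) is unchanged, and (4.6) gives (d) with the stated $\delta$. Let $J_e$ rotate each of the paired eigenplanes through a right angle. Let $J$ be $J_e$ on one copy of $e$ and $-J_e$ on the other. Again (4.4) holds. ∎

The next lemma is the central estimate. Its constants do not depend on $\delta$ or on the norm of $W^{-1/2}$, which may be arbitrarily large.

**Lemma 4.3 (Stable acceleration).** *Let $S>0$, and suppose that (4.4) and (a)–(d) hold with $\Lambda\ge1$ and $0<\delta\le1$. Put*
$$F=JW^{-1/2},\qquad\mathcal A=\begin{bmatrix}S&0\\0&I\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}F+(1+\delta)I&-I\\-I&I\end{bmatrix}.$$
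*For every $K>1$ there is $\tau\in(0,1)$, depending only on $K$ and $\Lambda$, such that*
$$\|(I-\tau\mathcal B\mathcal A)^k\|_{\mathcal A}\le K(1-\tau^2\delta)^{k/2}\qquad(k\ge0).$$

*Proof.* The letter $C$ denotes constants that depend only on $\Lambda$. For $x=(t,y)$ write $\|x\|^2=\|t\|_S^2+|y|^2$, and put
$$g=St,\qquad z=g-y,\qquad w=-(Fg+\delta g+z),\qquad\mathcal D=\delta|g|^2+|z|^2 .$$
A dot denotes differentiation along the flow $\dot x=-\mathcal B\mathcal Ax$. Thus $\dot t=w$, $\dot y=z$, $\dot g=Sw$, and $\dot z=Sw-z$. Since $F$ is skew-Hermitian,
$$(\|x\|^2)^{\textstyle\cdot}=-2\mathcal D. \tag{4.7}$$
We shall modify $\|x\|^2$ slightly, so that its rate of decrease controls $\|\dot x\|^2+\delta\|x\|^2$.

*Step 1: two basic bounds.* The matrix $F$ anticommutes with $\Sigma$. So $Fg_-$ is fixed by $\Sigma$, and (c) and (a) give
$$\|Fg_-\|_S\le\sqrt\Lambda\,|g_-|\le\Lambda\|t\|_S .$$
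The vector $W^{-1}g_+$ is also fixed by $\Sigma$, so (c) gives
$$|Fg_+|^2=\langle W^{-1}g_+,St\rangle\le\|W^{-1}g_+\|_S\|t\|_S\le\sqrt\Lambda\,|Fg_+|\,\|t\|_S .$$
By (a), $\|Fg_+\|_S\le\Lambda\|t\|_S$. Consequently
$$\|Fg\|_S,\ \|\Sigma Fg\|_S\le2\Lambda\|t\|_S,\qquad\|\dot x\|\le C\|x\|,\qquad\|\ddot x\|\le C\|\dot x\|, \tag{4.8}$$
where the last bound is the preceding one applied to $\dot x$. Next, (b) shows that for every $v\in\mathcal H$,
$$2\operatorname{Re}\langle\Sigma v,Sv\rangle=2\|v\|_S^2-4\operatorname{Re}\langle v_-,Sv\rangle\ge\|v\|_S^2-4\Lambda|Sv|^2 . \tag{4.9}$$

*Step 2: control of $\dot x$.* The matrix $\Sigma F$ is Hermitian. Define
$$\Phi_1=\operatorname{Re}\langle z,Sw\rangle,\qquad\Phi_2=-\langle\Sigma Fg,g\rangle .$$
By (a) and (4.8), both are at most $C\|x\|^2$ in modulus, and
$$\dot\Phi_1=|Sw|^2-\operatorname{Re}\langle z,Sw\rangle+\operatorname{Re}\langle z,S\dot w\rangle\ge|Sw|^2-C|z|\,\|\dot x\| .$$
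Using $-Fg=w+\delta g+z$, then (4.9) and $|\delta g+z|^2\le2\mathcal D$, we obtain
$$\dot\Phi_2=2\operatorname{Re}\langle\Sigma(w+\delta g+z),Sw\rangle\ge\|w\|_S^2-(4\Lambda+1)|Sw|^2-2\mathcal D .$$
Since $\|\dot x\|^2=\|w\|_S^2+|z|^2$, these two inequalities give
$$(4\Lambda+1)\dot\Phi_1+\dot\Phi_2\ge\tfrac12\|\dot x\|^2-C\mathcal D. \tag{4.10}$$

*Step 3: control of $x$.* Put $L=F^{-1}\Sigma$. This matrix is Hermitian, anticommutes with $\Sigma$, and satisfies $LF=-\Sigma$. Also $|Lv|=\|v\|_W$, which is at most $|v|$ and, by (d), at most $\delta^{-1}\|v\|_S$. Define
$$\Phi_3=\langle Lt,t\rangle+2\operatorname{Re}\langle Lt,y\rangle .$$
Anticommutation gives $\langle Lt,t\rangle=2\operatorname{Re}\langle Lt,t_-\rangle$. So $\delta|\Phi_3|\le C\|x\|^2$ by (b). Since $w+z=-Fg-\delta g$,
$$\dot\Phi_3=2\operatorname{Re}\langle\Sigma t,St\rangle-2\delta\operatorname{Re}\langle Lt,g\rangle+2\operatorname{Re}\langle Lw,y\rangle .$$
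By (4.9), the first term is at least $\|t\|_S^2-4\Lambda|g|^2$. The second is at most $2\|t\|_S|g|$ in modulus. For the third, $Lw=\Sigma g-L(\delta g+z)$ gives $|Lw|\le2|g|+|z|$, while $|y|\le|g|+|z|$. Hence $\dot\Phi_3\ge\frac12\|x\|^2-C(|g|^2+|z|^2)$, and so
$$\delta\dot\Phi_3\ge\tfrac\delta2\|x\|^2-C\mathcal D. \tag{4.11}$$

*Step 4: the discrete iteration.* Put $\Psi=(4\Lambda+1)\Phi_1+\Phi_2+\delta\Phi_3$. We have shown that, for some $C_0\ge1$ depending only on $\Lambda$,
$$|\Psi|\le C_0\|x\|^2,\qquad\dot\Psi\ge\tfrac12\big(\|\dot x\|^2+\delta\|x\|^2\big)-C_0\mathcal D .$$
Let $\epsilon=(K^2-1)/(K^2+1)$, $\tau=\epsilon/(4C_0)$, and $\Phi=\|x\|^2-4\tau\Psi$. Using (4.7), we get
$$(1-\epsilon)\|x\|^2\le\Phi(x)\le(1+\epsilon)\|x\|^2,\qquad\dot\Phi\le-2\tau\big(\|\dot x\|^2+\delta\|x\|^2\big).$$
One iteration maps $x$ to $x+\tau\dot x$. Since $\Phi$ is a quadratic form and $\Phi\le2\|\cdot\|^2$,
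$$\Phi(x+\tau\dot x)=\Phi(x)+\tau\dot\Phi+\tau^2\Phi(\dot x)\le\Phi(x)-2\tau^2\delta\|x\|^2\le(1-\tau^2\delta)\Phi(x).$$
The lemma follows because $(1+\epsilon)/(1-\epsilon)=K^2$. ∎

**Theorem 4.1 (Optimal block-diagonal methods).** *Assume (A1) and (A2), and let $K>1$. There is a complex block-diagonal $B$ such that*
$$\|(I-BA)^k\|_A\le K\exp\Big(-\frac{c\,k}{\Delta\sqrt{\kappa_2}}\Big)\qquad(k\ge0). \tag{4.12}$$
*Consequently*
$$\frac{\sqrt{\kappa_2/\chi}}{2K(K+1)}\le N_K\le C\Delta\sqrt{\kappa_2}. \tag{4.13}$$
*If all $r_e$ are even, a real $B$ satisfies (4.12) with $\Gamma\kappa_2$ in place of $\kappa_2$, and $N_K^{\mathbb R}\le C\Delta\sqrt{\Gamma\kappa_2}$. The positive constants $c$ and $C$ depend only on $K$ and $\chi$.*

*Proof.* Take the matrices and parameters of Lemmas 4.1–4.3. We have $\delta\le1$ because $\kappa_2\ge1/\Delta$. Define
$$B=\tau\Big[P\big(JW^{-1/2}+\delta I\big)P^T+(P-Y)(P-Y)^T\Big]+ZZ^T. \tag{4.14}$$
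Every factor is block diagonal, so $B$ is block diagonal. It is real when $J$ and $W$ are real. Moreover,
$$B=[P\ Y\ Z]\operatorname{diag}(\tau\mathcal B,I)\,[P\ Y\ Z]^T .$$
By (4.1), in the basis $[P\ Y\ Z]$ the energy has the matrix $\operatorname{diag}(\mathcal A,I)$, and $I-BA$ has the matrix $\operatorname{diag}(I-\tau\mathcal B\mathcal A,0)$. Lemma 4.3 now gives (4.12) and the upper bounds. The lower bound is Theorem 3.2. ∎

Theorems 3.1 and 4.1 with $\chi=1$ prove (1.1). The constants in (1.1) do not depend on $n$, on $p$, or on the sizes of the entries of $A$.

**Corollary 4.1 (Optimal block-diagonal preconditioning).** *Assume (A1) and (A2). The infimum of $\|BA\|_A\|(BA)^{-1}\|_A$ over invertible complex block-diagonal $B$ lies between $\sqrt{\kappa_2/\chi}$ and $C\Delta\sqrt{\kappa_2}$, where $C$ depends only on $\chi$.*

*Proof.* The lower bound is (3.3). The upper bound follows from (3.1) and Theorem 4.1 with $K=2$. ∎

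For Hermitian positive definite $B$ the same quantity is at least $\kappa_1$, since $B^{-1}\ge A$ implies $B^{-1}\ge D$. The classical optimality of block Jacobi therefore depends on definiteness.

**Remark 4.1.** Assumption (A2) cannot simply be dropped. Let $A$ be $m^{-2}I$ plus the periodic seven-point Laplacian on $m^3$ points, and let $p=n$. Then $\chi=1$, $\Delta\le6$, and $\kappa_2\le2\kappa_1=O(m^2)$. By Fourier expansion, all diagonal entries of $A^{-1}$ equal one number $a=O(1)$. For a convergent method, every eigenvalue of $A^{-1}B^{-1}$ has real part greater than $\frac12$. Taking the trace gives $a\operatorname{Re}\operatorname{tr}B^{-1}>n/2$. The second inequality in (3.2), with $v=(1,\dots,1)^T$, then gives $\|(BA)^{-1}\|_A\ge m^2/(2a)$. By (3.1), $N_K$ has order at least $m^2$, although $\sqrt{\kappa_2}=O(m)$.

## 5. A model problem analysis

Let $A$ be the five-point Dirichlet Laplacian on the unit square, scaled to have diagonal entries 4. The mesh has $qm\times qm$ interior points, where $q\ge2$, so that $h=1/(qm+1)$. We divide it either into $p=q$ strips of $m$ lines or into $p=q^2$ boxes of $m\times m$ points. Two subdomains are joined by an edge when they share a side. Then $\chi=1$ and $\Delta\le4$.

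**Theorem 5.1.** *Let $m\ge9$ and $K>1$. With constants depending only on $K$, the optimal iteration counts have the following orders.*

| Partition | $N_1$ and $N_1^{\mathbb R}$ | $N_K$ and $N_K^{\mathbb R}$ |
|---|---|---|
| $p$ strips | $p/h$ | $p$ |
| $p$ boxes | $\sqrt p/h$ | $\sqrt{p\log m}+\log m$ |

*Proof.* By Theorems 3.1 and 4.1, it suffices to verify (A2), to bound $\Gamma$, and to find the orders of $\kappa_1$ and $\kappa_2$. All constants below are absolute. We use the Friedrichs inequality $|v|^2\le Ch^{-2}\|v\|_A^2$ and the mesh function $v_0=\sin\pi x_1\sin\pi x_2$, for which $\|v_0\|_A\le C$.

*Assumption (A2) and $\Gamma$.* Let $m'$ be the length of an interface, which is $qm$ for strips and $m$ for boxes. Let $r_e$ be $m'$ rounded up to an even number. Then (A2) holds for $m\ge9$. Separation of variables on a pair of subdomains gives
$$\nu_l^e=1-\frac{\sinh m\theta_l}{\sinh(m+1)\theta_l},\qquad\sinh\frac{\theta_l}2=\sin\frac{l\pi}{2m'+2},\qquad1\le l\le m', \tag{5.1}$$
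and $\nu^e_{m'+1}=1$. Since $1/(1-\nu_l^e)=\cosh\theta_l+\sinh\theta_l\coth m\theta_l$, we get $\nu_l^e\asymp1/m+l/m'$. Thus $\Gamma\le C$.

*The order of $\kappa_1$.* The difference $\|v\|_D^2-\|v\|_A^2$ is the sum of $2\operatorname{Re}\overline{v(x)}v(x')$ over neighboring points $x,x'$ in different subdomains. Taking $v=v_0$ gives $\kappa_1\ge cq/h$. On a line of $m$ points, each value satisfies
$$|v_j|^2\le\frac2m\sum_l|v_l|^2+2m\sum_l|v_{l+1}-v_l|^2 .$$
Summing over the lines of each subdomain gives $\kappa_1\le C(m^{-1}h^{-2}+m)\le Cq/h$.

*Reduction of $\kappa_2$ to a weighted inequality.* Measure distance in mesh units in the maximum norm, and place the sides of the subdomains halfway between mesh lines. For boxes, let $d(x)$ be the distance from $x$ to the nearest corner of a box. For strips, put $d(x)=m/2$. We claim that
$$\kappa_2\asymp1+\max_{\|v\|_A=1}\sum_x\frac{|v(x)|^2}{d(x)^2}. \tag{5.2}$$

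A function $w\in V_e$ is supported in a rectangle. If $x$ is $b$ steps from the nearest lattice point outside the rectangle, then $d(x)\ge b/2$. For boxes this holds because no corner lies in the interior of the rectangle. Hardy's inequality states that $\sum_{l\ge1}|w_l|^2/l^2\le4\sum_{l\ge1}|w_l-w_{l-1}|^2$ when $w_0=0$. Applying it from each of the four sides gives $\sum|w|^2/d^2\le C\|w\|_A^2$. Each point lies in at most four rectangles, and $\kappa_2\ge1/4$. This proves the lower bound for $\kappa_2$ in (5.2).

The upper bound is trivial for two strips, where $\kappa_2=1$. Otherwise, let $\rho_e(x)$ be the distance from $x$ to the set of interior mesh points outside the pair $e$. Put $\rho=\sum_e\rho_e$ and $\psi_e=\rho_e/\rho$. The interior points at distance less than $d(x)$ from $x$ lie in the subdomain of $x$ or in the one across its nearest side. Hence $\rho\ge d$. For neighboring points $x,x'$, at most eight of the $\rho_e$ are nonzero at either point, and each changes by at most 1. So $|\psi_e(x)-\psi_e(x')|\le C/d(x)$. The functions $v_e=\psi_ev\in V_e$ sum to $v$ and satisfy
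$$\sum_e\|v_e\|_A^2\le2\|v\|_A^2+C\sum_x|v(x)|^2/d(x)^2 .$$
This proves (5.2). For strips it gives $\kappa_2\asymp(mh)^{-2}\asymp p^2$.

*The weighted inequality for boxes.* The function $d$ has period $m$ in each variable, and the sum of $d^{-2}$ over any $m\times m$ square has order $\log m$. Let $\bar v$ be the mean of $v$ on a box. The discrete Sobolev inequality [13, Chapter 4] states that
$$\max|v-\bar v|^2\le C\log m\sum|v(x)-v(x')|^2,$$
where the maximum is over the box and the sum is over neighboring points in the box. Also $\sum_{\text{boxes}}|\bar v|^2\le m^{-2}|v|^2\le Cp\|v\|_A^2$. Therefore
$$\sum|v|^2/d^2\le C\big(p\log m+\log^2m\big)\|v\|_A^2 .$$

Both terms are attained. The function $v_0$ is bounded below by a positive constant on $\lfloor q/2\rfloor^2$ disjoint central $m\times m$ squares, which gives the order $p\log m$. Next take $v=\log(m/(2d))$ within distance $m/2$ of one interior corner, and $v=0$ elsewhere. Summing over concentric squares gives $\|v\|_A^2\le C\log m$ and $\sum|v|^2/d^2\ge c\log^3m$. Thus $\kappa_2\asymp p\log m+\log^2m$. ∎

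The theorem also holds for five-point diffusion matrices whose coefficients lie between two positive constants, with a further dependence on their ratio. Such matrices are Stieltjes, and $\kappa_1$, $\kappa_2$, and $\Gamma$ change only by bounded factors.

## 6. An explicit method and its comparison with SOR

We have not tried to optimize the constants in Theorem 4.1, and the proof gives a small $\tau$. For strips, the coordinates of Lemma 4.1 also yield a real method with a good explicit rate. We use the interior coordinates to carry a second-order recurrence of the kind studied in [8], with two parameters as in the modified SOR method [10, 16]. For this method we claim only the spectral radius, and not stability uniform in $h$.

**Theorem 6.1.** *For the model problem on $p\ge2$ strips of $m\ge4$ lines, there is a real block-diagonal $B$ whose iteration matrix has spectral radius*
$$\rho(M)=e^{-(m+1)\theta_1/2}\le e^{-\pi/(2p)},\qquad\text{where }\ \sinh\frac{\theta_1}2=\sin\frac{\pi h}2 .$$
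*One iteration costs $O(n\log n)$ operations.*

*Proof.* The sine transform along the strips is local to each processor. It splits $A$ into the matrices $\operatorname{tridiag}(-1,2\cosh\theta,-1)$, where $\theta$ runs through the numbers $\theta_l$ in (5.1). We treat each of these matrices separately.

In the proof of Lemma 4.1 take $\tilde A=A$ and $r_e=1$, and let $T_i^e$ be evaluation at the point of block $i$ next to the interface $e$. Then $S=I-H$, where $H=Q\Sigma Q$. By (4.3), $Q_i^2$ is $[\alpha]$ for the two outer strips and $\left[\begin{smallmatrix}\alpha&\beta\\\beta&\alpha\end{smallmatrix}\right]$ for the others, with
$$\alpha=\frac{\sinh m\theta}{\sinh(m+1)\theta},\qquad\beta=\frac{\sinh\theta}{\sinh(m+1)\theta}.$$
Every eigenvalue $\mu$ of $H$ therefore satisfies $\alpha-\beta\le|\mu|\le\alpha+\beta$. Put
$$\sigma=e^{-(m+1)\theta},\qquad\xi=\frac{(1-\sigma^2)^2}{4\sigma\sinh\theta\,\sinh m\theta}.$$
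The addition formulas give $\xi\,[1-(\alpha\pm\beta)^2]=(1\mp\sigma)^2$. Hence
$$|\xi(1-\mu^2)-1-\sigma^2|\le2\sigma,\qquad\xi\ge(1+\sigma)^2 . \tag{6.1}$$
By the second inequality, the equation $\omega^2-(\xi+1-\sigma^2)\omega+\xi=0$ has real roots $\omega_1,\omega_2$. They satisfy $(\omega_1-1)(\omega_2-1)=\sigma^2$. Let $\Omega$ be multiplication by $\omega_1$ on the odd strips and by $\omega_2$ on the even strips, and set
$$B=[P\ Y]\begin{bmatrix}\Omega&I-\Omega\\\Omega&2I-\Omega\end{bmatrix}[P\ Y]^T+ZZ^T .$$

The $Z$-component of the error vanishes after one step. The other components obey
$$t'=t-\Omega St+(\Omega-I)y,\qquad y'=t'-t .$$
This map is nonsingular because $\Omega-I$ is. An eigenvector with eigenvalue $\lambda$ has $t\neq0$ and $(\lambda^2I+\Omega-I)t=\lambda\Omega Ht$. Since $H$ maps odd strips to even strips and conversely,
$$(\lambda^2+\omega_1-1)(\lambda^2+\omega_2-1)\,t=\lambda^2\xi H^2t .$$
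So, for some eigenvalue $\mu$ of $H$,
$$\lambda^4+\big[\xi(1-\mu^2)-1-\sigma^2\big]\lambda^2+\sigma^2=0 .$$
By (6.1), $|\lambda|^2=\sigma$. The largest $\sigma$ belongs to $\theta_1$. Finally, $\theta_1\ge\pi h(1-h^2)$ and $p(m+1)h\ge1+h$, so $(m+1)\theta_1\ge\pi/p$.

For the cost, note that $ZZ^T=D^{-1}-PP^T-YY^T$. Apart from the sine transforms, each strip and each mode require one tridiagonal solve and a correction of rank at most four. ∎

Table 1 evaluates the formula for the mesh and the partitions used in the experiments of [11]. For the two-block example with $h=1/9$ in that paper, the formula gives $0.42$. The spectral radii reported there are $0.6848$ for exact block Jacobi and $0.491$ for optimal SOR.

**Table 1.** *Spectral radii for $h=1/161$, from Theorem 6.1 and from Young's formula [16].*

| $p$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Theorem 6.1 | 0.454 | 0.670 | 0.815 | 0.898 |
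| Sequential optimal SOR | 0.962 | 0.962 | 0.962 | 0.962 |

The table compares convergence per iteration, and hence per exchange of boundary data. It does not compare running times, since one of our iterations costs more arithmetic than an SOR sweep.

## 7. Conclusions

Under (A1) and (A2), with $\chi$ and $\Delta$ bounded, we have found the optimal order of convergence of stable block-diagonal stationary iterations. A method that never increases the energy of the error needs a number of iterations of order $\kappa_1$. If any fixed amount of transient growth is allowed, the optimal order is $\sqrt{\kappa_2}$, and the local solvers (4.14) attain it.

For the model problem the optimal methods are real. On strips their iteration count is independent of the mesh, while on boxes the cross points force a logarithmic dependence. Thus the slow convergence observed in [11] is not a limitation of the Jacobi pattern of communication itself.

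The methods use exact subdomain solves and, in general, dense interface matrices. We do not know whether the factor $\sqrt\Gamma$ can be removed from the bound for real methods.
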